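# Active Learning of Non-Parametric Choice Models without Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider actively learning the directed acyclic graph (DAG) representation of a non-parametric choice model with $n$ items, at most $K$ frequent rankings, and adversarial rare rankings of total probability $\rho$. When the frequent rankings are random, Susan, Golrezaei, Emamjomeh-Zadeh, and Kempe learn the first $\alpha n$ levels, with node error $\epsilon+\alpha n\rho$. Their query bound is a polynomial whose degree diverges as $\alpha\to1$.

We determine when the remaining levels can be learned. For every fixed $s\ge0$, we learn the first $n-s$ levels with polynomially many queries if $K=O(n^{s+3/2}\log n)$. When $\rho$ is a constant fraction of the frequency threshold, we prove that no algorithm can do so for larger $K$. Our node and edge errors are at most $\epsilon+\rho$. At depth $\alpha n$ and for polynomial $K$, our query bound depends on $K$ and $n$ as $Kn\log n$, for every $\alpha$. For adversarial frequent rankings whose number is at most the depth, we prove matching bounds of $2^{\Theta(\sqrt K)}$ queries, up to polynomial factors.

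*Key words:* choice models, active learning, DAG representation, query complexity

## 1. Introduction

A retailer that wants to forecast demand or plan assortments needs to know how consumers substitute between products. A non-parametric choice model describes this by an arbitrary distribution over rankings of the items. An online platform can learn about the distribution actively: it selects an assortment for each arriving consumer and records the item she picks.

The distribution itself is not identifiable from such data. Susan et al. (2022) therefore propose learning its *DAG representation*, whose nodes are the sets that occur as prefixes of rankings. They assume at most $K$ frequent types, each of probability at least $\kappa$, and rare types of total probability at most $\rho<\kappa/4$. Their main result (Theorem 3) recovers the first $n_0=\alpha n$ levels of the DAG of frequent types, with node error $\epsilon+n_0\rho$ and edge error $\epsilon/n_0+\rho$. When the frequent types come from a uniformly random list, with probability at least $1-2\delta$ it uses

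$$O\!\left(\frac{K^{1+4\nu}\,n^{4+2\nu}\log(nK/\delta)}{\delta^{2\nu}\min(\epsilon,\kappa)^2}\right)\ \text{queries},\qquad \nu=\log_{1/\alpha}2. \tag{1}$$

The exponent $\nu$ diverges as $\alpha\to1$. The omitted levels matter, because they govern choices from small assortments. Susan et al. ask whether the truncation can be removed, whether the factor $n_0$ in the error is needed, and whether adversarial frequent types can be handled with few queries. These lead to our main question: *How much of the DAG can be learned with polynomially many queries, and how accurately?*

### 1.1. Our Contributions

**An impossibility result.** In Section 4, we show that rare types can conceal a frequent prefix from any adaptive algorithm. Suppose that $\rho/\kappa$ is a positive constant. For adversarial frequent types, $2^{\Omega(\sqrt{\min(K,n_0)})}$ queries are needed. For random frequent types and depth $n-s$, the number needed is $\exp(\Omega(\min\{K/n^{s+3/2},\sqrt n\}))$.

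**Removing the truncation.** In Section 5, we give an algorithm that matches these exponents for $K\le n_0$ and for $K\le n^{s+2}$, respectively. For random frequent types and fixed $s$, the threshold for polynomial learning to depth $n-s$ is therefore
$$K=\Theta(n^{s+3/2}\log n).$$
In particular, the threshold is $n^{5/2}\log n$ for the entire graph, and $n^{3/2}\log n$ for the graph together with all of its probabilities. For arbitrary $K$, all but logarithmically many levels can be learned with polynomially many queries. If $\rho$ is polynomially smaller than $\min(\epsilon,\kappa)$, then all levels can.

**Smaller errors with fewer queries.** Our errors are at most $\epsilon+\rho$ at every depth, and we tolerate any $\rho<\kappa/2$. In the setting of (1), with $K$ and $1/\delta$ polynomial in $n$, we use $O(Kn\log n/\min(\epsilon,\kappa)^2)$ queries for every constant $\alpha$.

**Techniques.** The difficulty in estimating an edge is that other frequent types make the same choice from the relevant assortment. Susan et al. remove all of them by inclusion-exclusion over a set cover, and deep in the DAG these covers are large. We instead follow each such type back through the part of the DAG already learned. We measure its probability near the root, where this is cheap, and subtract it. This fails only for types whose paths have merged with other paths. If there are $M$ of these, we remove them with a bounded polynomial at cost $2^{O(\sqrt M)}$. The lower bound shows that merged paths are a real obstacle.

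## 2. Related Work

**Learning non-parametric choice models.** The closest work is Susan et al. (2022). We use their model, their level-by-level construction, and their observation that adding items to an assortment diverts unwanted types. The edge probabilities of the DAG are the polynomials of Block and Marschak (1960), which Fiorini (2004) interpreted as a flow. Farias et al. (2013) recover sparse models from offline data, assuming that each type has a "signature" in the data. Our anchors play a similar role, but are found by the algorithm.

**Queries to random utility models.** Chierichetti et al. (2018) reconstruct the choice probabilities of a model with $k$ types from $O(nk)$ queries, each returning an exact choice distribution. Chierichetti et al. (2024) show that assortments of size $\Theta(\sqrt n)$ are necessary and sufficient to approximate an arbitrary model, using the approximate degree of AND. Their learning algorithms use exponentially many queries. Our square-root exponents come from the same phenomenon. Our lower bound, however, allows assortments of every size, and holds when nearly all of the probability lies on few random rankings.

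**Inclusion-exclusion and polynomial approximation.** Chebyshev polynomials were used for approximate inclusion-exclusion by Linial and Nisan (1990), and to approximate OR by Nisan and Szegedy (1994). We combine them with the isolation idea of Valiant and Vazirani (1986) to obtain exact zeros on a prescribed family. Our lower bound uses a dual polynomial for OR, following Špalek (2008) and Bun and Thaler (2015). The new step there is to embed it among random rankings. Goaoc et al. (2015) study short exact inclusion-exclusion formulas for a given set system. Subtracting separately estimated contributions also appears in population recovery (Wigderson and Yehudayoff 2016). So does Möbius inversion over a downward-closed family (De et al. 2016), which we use in Proposition 1.

## 3. Model

We follow the model of Susan et al. (2022).

### 3.1. The Choice Model and Its DAG

The items are $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. A *type* is a ranking of $\mathcal N$, written from best to worst. A *choice model* is a distribution $p$ over types. Offered a non-empty assortment $S$, a type chooses its highest-ranked item of $S$. We write $q_z(S)$ for the probability that $z$ is chosen.

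A set $A$ is a *prefix* of a type if it is the set of that type's first $|A|$ items. Suffixes are defined likewise. For $z\notin A$, the *edge* $(A,z)$ leads from $A$ to $A\cup\{z\}$. A type *uses* this edge if both sets are prefixes of it. Let $p(A)$ be the probability of having prefix $A$, and $e_{A\oplus z}$ the probability of using $(A,z)$. The *level* of $A$ is $|A|$.

### 3.2. Frequent and Rare Types

There is a list of $K$ *candidate* types. In the *General Model*, an adversary chooses the list. In the *Random Model*, its entries are independent and uniformly random. After seeing the list, the adversary selects a subset $\Pi^F$ of *frequent* types and a distribution $p$ with
$$p(\pi)\ge\kappa\ \text{ for all }\pi\in\Pi^F,\qquad \sum_{\pi\notin\Pi^F}p(\pi)\le\rho .$$
The other types are *rare*. We assume throughout that $\rho<\kappa/2$.

Let $G^F=(V^F,E^F)$ consist of the prefixes and edges of the frequent types, and let $G^F_j$ be its restriction to levels $0,\dots,j$. Each level has at most $K$ nodes.

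### 3.3. The Learning Goal

The algorithm knows $n,K,\kappa,\rho$, but not the candidates. In one *query*, it offers an assortment to a fresh consumer drawn from $p$ and observes only her choice.

**Definition 1 (Accuracy).** Let $1\le n_0\le n$. An output $(\widehat G,\widehat p,\widehat e)$ is *$\epsilon$-accurate to depth $n_0$* if $\widehat G=G^F_{n_0}$ and, for every $A\in V^F$ with $|A|<n_0$ and every $z\notin A$,
$$|\widehat p(A)-p(A)|\le\epsilon+\rho,\qquad|\widehat e_{A\oplus z}-e_{A\oplus z}|\le\epsilon+\rho .$$

To obtain the same bound for the nodes on level $n_0$, one learns one more level. Depth $n$ covers the whole DAG, since $p(\mathcal N)=1$.

## 4. Nearly Indistinguishable Choice Models

Although the DAG is identifiable, models with different DAGs can have exponentially close choice probabilities.

**Theorem 1 (Impossibility Result).** *Let $\rho>0$, $\epsilon+\rho<\kappa/2$, and $n_0=n-s$. Define*
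$$\lambda=\begin{cases}\min\{K,\ n_0\}&\text{in the General Model,}\\ \min\{K^2/n^{2s+3},\ n\}&\text{in the Random Model, where we assume }n\ge2s+2.\end{cases}$$
*Suppose that $\lambda\ge3456$ and $\kappa\le1/\lambda$. Consider an algorithm that, against every adversary, with probability at least $2/3$ stops within $N$ queries and is $\epsilon$-accurate to depth $n_0$. Then*
$$N\ \ge\ \frac1{12\kappa}\cdot2^{\sqrt{\lambda\rho/(1500\kappa)}} .$$
*For $s\ge1$, the bound holds even if the algorithm only has to find the nodes of $G^F_{n_0}$.*

**Proof Sketch.** Take $s=1$. We conceal whether one frequent type ends in $(a,b)$ or in $(b,a)$. Call an item $c$ useful if one candidate ends in $(a,b,c)$ and another ends in $(b,a,c)$. Their paths merge just before these three items. The algorithm can measure the probabilities of the two types near the root, but this does not tell it which type has which ending.

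With $m$ useful items, the adversary makes the probabilities in each pair differ by about $\kappa/m$. Together, these differences offset the concealed type's preference between $a$ and $b$. Rare types, weighted by a dual polynomial for OR, then cancel the evidence in all assortments up to $2^{-\Omega(\sqrt{m\rho/\kappa})}$. For $K\le n^3$, a random list has about $n(K/n^3)^2=K^2/n^5$ useful items. The full proof is in Appendix A. ∎

## 5. Active Learning of the DAG using Anchors

The following example shows how probabilities measured near the root can replace a large inclusion-exclusion formula.

**Example 1.** Let $A=\{1,\dots,n-2\}$ and $z=n-1$. One frequent type is $(1,2,\dots,n)$. For each $c=1,\dots,n-3$, another frequent type begins with $c+1$ and ends in $(z,c,n)$. All of them choose $z$ from $\{z,n\}$. The set cover of Susan et al. for the edge $(A,z)$ needs all $n-3$ sets $A\setminus\{c\}$, so their formula has $2^{n-3}$ terms.

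However, the unwanted types can be recognized by their first items. The expression $q_z(\{z,n\})-\sum_{c=2}^{n-2}q_c(\mathcal N)$ counts every frequent type correctly, and miscounts each rare type by at most one. It is therefore within $\rho$ of $e_{A\oplus z}$.

### 5.1. The Active Learning Algorithm

The algorithm takes $n_0$, $\epsilon>0$, $\delta\in(0,1)$, and an *anchor level* $h\in\{0,\dots,n\}$. Write
$$\eta=\min\Big\{\epsilon,\ \frac{\kappa-2\rho}4\Big\},\qquad\ell=\ln\frac{4Kn(n+1)}\delta .$$

**Algorithm 1 (AnchorDAG).** Start with the graph $\widehat G_0$ consisting of the node $\emptyset$. For $j=0,\dots,n_0-1$:

1. For every node $A$ on level $j$, call $\mathrm{Estimate}(\widehat G_j,A)$ to obtain $\widehat e_{A\oplus z}$ for all $z\notin A$. Set $\widehat p(A)=\sum_{z\notin A}\widehat e_{A\oplus z}$.
2. Form $\widehat G_{j+1}$ by adding each such edge with $\widehat e_{A\oplus z}\ge\kappa/2$, together with its head $A\cup\{z\}$.

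### 5.2. Anchors and Filters

We now describe the subroutine Estimate. Fix a node $A\ne\mathcal N$ of the current graph. Let $C_A$ consist of the $\min(h,|A|)$ smallest-numbered items of $A$.

**Definition 2 (Interfering Edges).** An edge $(A',z)$ of the current graph *interferes* at $A$ if $A'\subsetneq A$ and $z\notin A$. There are three kinds of interfering edges.

1. The edge is *blocked* if $C_A\not\subseteq A'$. An edge that is not blocked has $C_A\subseteq A'\subsetneq A$, and hence $|A'|\ge h$.
2. An unblocked edge is *traceable* if there is a path from a node $H$ on level $h$ to $A'$ on which every node has out-degree one, and every node other than $H$ has in-degree one. The path may have length zero. The node $H=H(A',z)$ is unique, and is called the *anchor* of the edge.
3. All other interfering edges are *ambiguous*.

Traceable edges will be subtracted. The other two kinds will be removed by offering random assortments.

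**Definition 3 (Filter).** A *filter of weight $W$* on $A$ is a function $F:2^A\to\mathbb R$, together with a random pair $(T,\sigma)$ with $T\subseteq A$ and $|\sigma|\le W$, such that
$$F(X)=\mathbb E\big[\sigma\,\mathbf 1[T\subseteq X]\big]\quad\text{for all }X\subseteq A .$$

Weights multiply under products of filters: draw the pairs independently, take the union of the sets, and multiply the scalars. The function $\mathbf 1[X\cap C=\emptyset]$ is a filter of weight $2^{|C|}$, with $T$ a uniformly random subset of $C$ and $\sigma=(-1)^{|T|}2^{|C|}$.

To relate filters to queries, let $z_A(\pi)$ be the favorite item of $\pi$ outside $A$. Let $X_A(\pi)$ be the set of items of $A$ that $\pi$ ranks below $z_A(\pi)$. Then $\pi$ chooses $z\notin A$ from $(\mathcal N\setminus A)\cup T$ exactly when $z=z_A(\pi)$ and $T\subseteq X_A(\pi)$. Suppose that we draw $(T,\sigma)$, offer this assortment, and observe the choice $y$. For every $Z\subseteq\mathcal N\setminus A$,
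$$\mathbb E\big[\sigma\,\mathbf 1[y\in Z]\big]=\sum_\pi p(\pi)\,\mathbf 1[z_A(\pi)\in Z]\,F(X_A(\pi)). \tag{2}$$

The next lemma, proved in Appendix B, provides the filter for the ambiguous edges. Its values lie in $[0,1]$, so it does not amplify the rare types. Define
$$g(M)=\sqrt{\min(M,n_0)}\cdot\log_2(2+M/n_0).$$
This function is non-decreasing, and $g(M)=O(\sqrt M)$.

**Lemma 1 (Bounded Filters).** *Let $|A|\le n_0$, and let $\mathcal X$ be a family of $M$ non-empty subsets of $A$. There is a filter $P:2^A\to[0,1]$ of weight $2^{O(g(M))}$ with $P(\emptyset)=1$ and $P(X)=0$ for all $X\in\mathcal X$. It can be constructed deterministically, and sampled, in time polynomial in $n$ and $M$.*

**Algorithm 2 (Estimate$(\widehat G_j,A)$).**

1. Apply Lemma 1 to the sets $A\setminus A'$, for the ambiguous edges $(A',z)$, to obtain $P_A$. If there are none, let $P_A=1$. Let $F_A(X)=\mathbf 1[X\cap C_A=\emptyset]\,P_A(X)$, and let $W_A$ be its weight.
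2. For $i=1,\dots,m_A$, where $m_A=\lceil8W_A^2\ell/\eta^2\rceil$, draw $(T_i,\sigma_i)$ for $F_A$. Offer $(\mathcal N\setminus A)\cup T_i$, and record the choice $y_i$.
3. For each anchor $H$ of a traceable edge, unless this was done in an earlier call, repeat the following $m_0=\lceil8K4^h\ell/\eta^2\rceil$ times. Draw $T\subseteq H$ uniformly, offer $(\mathcal N\setminus H)\cup T$, and record $(-1)^{|T|}2^h\,\mathbf 1[\text{the choice is not in }H]$. Store the average as $\widetilde p(H)$.
4. For each $z\notin A$, return
$$\widehat e_{A\oplus z}=\frac1{m_A}\sum_{i=1}^{m_A}\sigma_i\mathbf 1[y_i=z]\ -\sum_{A':\,(A',z)\text{ traceable}}F_A(A\setminus A')\,\widetilde p\big(H(A',z)\big). \tag{3}$$

### 5.3. Guarantees for AnchorDAG

Let $\Lambda=K^2n/\delta$. We use two anchor levels.

- $h_1$ is the least $h\ge0$ such that $h=n_0$ or $\binom{n-n_0+1+h}{h}\ge\Lambda$.
- $h_2$ is the least $h$ such that $\binom nh\ge\Lambda$. If there is no such $h$, then $h_2=n$.

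If $h_2<n$, then $h_2\le n/2$ and $2^{h_2-1}\le\binom n{h_2-1}<\Lambda$. Otherwise, $2^n<(n+1)\Lambda$. Thus $2^{h_2}\le(n+1)\Lambda$ always. When $K/\delta$ is polynomial in $n$, we have $h_2=O(1)$.

The following is our main result. It is proved in Appendix C.

**Theorem 2 (Performance Guarantee of AnchorDAG).** *Let $\rho<\kappa/2$. In the General Model, for every $n_0$ and $h$, AnchorDAG is $\epsilon$-accurate to depth $n_0$ with probability at least $1-\delta$. In each case below, with probability at least $1-2\delta$, it is accurate and makes $O(Q\log(nK/\delta)/\eta^2)$ queries.*

*(a) In the General Model, with $h=0$:*
$$Q=K(n+K)\,2^{O(g(K))}.$$

*(b) In the Random Model, with $h=h_1$:*
$$Q=4^{h_1}Kn.$$

*(c) In the Random Model, with $h=h_2$ and $n_0\le n-\log_2\Lambda$:*
$$Q=4^{h_2}K(n+K).$$

*(d) In the Random Model, with $h=h_2$ and $n_0=n-s$ for a fixed $s\ge0$:*
$$Q=4^{h_2}K(n+K)\exp\!\Big(O_s\Big(\frac K{n^{s+3/2}}+\sqrt{h_2\log(n/\delta)}\Big)\Big).$$

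*With unit-cost real arithmetic, the running time is at most the number of queries times a polynomial in $n$ and $K$.*

Since $h_2=O(\log\Lambda)$, the bound in (c) is a fixed polynomial in $n$, $K$, and $1/\delta$. For fixed $s$, the bound in (d) is $\mathrm{poly}(n,K,1/\delta)\cdot\exp(O(K/n^{s+3/2}))$.

The restriction on $K$ in (d) is caused by the rare types. It disappears when they are sufficiently rare, and in particular when $\rho=0$. We prove this in Appendix E.

**Proposition 1 (The Whole DAG under Small Noise).** *In the Random Model, suppose that $\rho\le\min(\epsilon,\kappa)/(16K2^{h_2})$. With probability at least $1-2\delta$, a variant of AnchorDAG is $\epsilon$-accurate to depth $n$ and makes $O\big(16^{h_2}K^3(n+K)\log(nK/\delta)/\min(\epsilon,\kappa)^2\big)$ queries.*

## 6. Implications of the Bounds

**Comparison at depth $\alpha n$.** Assume $\rho<\kappa/4$, so that $\eta\ge\min(\epsilon,\kappa)/8$. Apply Theorem 2(b) with $n_0=\alpha n+1$, so that the nodes on level $\alpha n$ are estimated too. For $1\le h\le\alpha n$,
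$$\binom{(1-\alpha)n+h}{h}\ge\Big(1+\frac{(1-\alpha)n}h\Big)^h\ge\alpha^{-h}.$$
Hence $h_1\le\lceil\log_{1/\alpha}\Lambda\rceil$, and $Q\le4K^{1+4\nu}n^{1+2\nu}/\delta^{2\nu}$.

For all $K$ and $\delta$, this improves (1) by a factor of $n^3$, and it reduces the node error to $\epsilon+\rho$. If we replace $\epsilon$ by $\epsilon/n_0$ to match the edge error of Susan et al. as well, we still save a factor of $n$. When $K/\delta$ is polynomial in $n$, the first inequality above gives $h_1=O(1)$, so $Q=O(Kn)$.

**The threshold.** Theorems 1 and 2(d) give the following characterization.

**Corollary 1.** *Fix $s\ge0$ and the ratio $\rho/\kappa\in(0,1/2)$. Let $K$, $1/\kappa$, and $1/\epsilon$ be polynomially bounded in $n$, with $\kappa\le1/n$ and $\epsilon+\rho<\kappa/2$. In the Random Model, polynomially many queries suffice for $\epsilon$-accuracy to depth $n-s$ with probability $2/3$ if and only if $K=O(n^{s+3/2}\log n)$. They suffice to find the entire graph $G^F$ if and only if $K=O(n^{5/2}\log n)$.*

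*Proof.* Sufficiency is Theorem 2(d) with $\delta=1/6$. If $K/(n^{s+3/2}\log n)$ is unbounded, then so is $\sqrt\lambda/\log n$, and Theorem 1 excludes a polynomial bound. For the last statement, take $s=1$ and note that $G^F_{n-1}$ determines $G^F$. ∎

**Adversarial types.** Let $\rho/\kappa$ be a positive constant, $K\le n_0$, $\kappa\le1/K$, and $\epsilon+\rho<\kappa/2$. By Theorems 1 and 2(a), the optimal number of queries in the General Model is $2^{\Theta(\sqrt K)}$, up to a factor polynomial in $n$, $1/\kappa$, and $1/\epsilon$. No polynomial bound such as (1) can therefore hold in that model.

## 7. Conclusion, Discussion, and Future Directions

For random frequent types, truncation at a constant fraction of the levels is unnecessary, and errors need not grow with depth. The remaining cost comes from paths that merge in the last few levels. Our upper and lower bounds on this cost agree up to a constant in the exponent, for $K\le n^{s+2}$.

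Several questions are not settled here. For adversarial types with $K>n_0$, our exponents differ by a factor of $\log(2+K/n_0)$. Theorem 1 relies on rare types, and says nothing about the General Model with $\rho=0$. In the Random Model, we have not determined the exact tradeoff between $K$ and $\rho/\kappa$ in the range between Corollary 1 and Proposition 1. Finally, we have not evaluated AnchorDAG on data, where similar rankings may merge more often than random ones.

## Appendix A. Proof of Theorem 1

We begin with a version of the dual polynomial of Špalek (2008) and Bun and Thaler (2015).

**Lemma 2.** *Let $m\ge2$ and $0<\theta<1/2$. There are an integer $d\ge\sqrt{\theta m/10}-1$ and a function $\omega:\{0,\dots,m\}\to\mathbb R$ with $\omega(0)=1$, $\sum_t\omega(t)=0$, and $\sum_{t\ge2}|\omega(t)|\le\theta$, such that*
$$\Delta_k:=\sum_t\omega(t)\binom tk\Big/\binom mk\quad\text{satisfies}\quad|\Delta_k|\le2^{-d}\quad\text{for }0\le k\le m .$$
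*In particular, $\omega(1)<0$ and $\sum_{t\ge1}|\omega(t)|\le2$.*

*Proof.* Let $L=1+\lceil4/\theta\rceil\le5/\theta$ and $d=\lfloor\sqrt{m/(2L)}\rfloor$. The set $J=\{0,1\}\cup\{Li^2:1\le i\le d\}$ has $d+2$ elements, all at most $m/2$. For $t\in J$, let $\omega(t)$ be proportional to $1/\prod_{t'\in J\setminus\{t\}}(t-t')$, scaled so that $\omega(0)=1$. Let $\omega$ vanish outside $J$.

For a polynomial $f$, the sum $\sum_t\omega(t)f(t)$ is proportional to the coefficient of degree $d+1$ in the Lagrange interpolant of $f$ on $J$. It therefore vanishes when $\deg f\le d$. This gives $\sum_t\omega(t)=0$, and $\Delta_k=0$ for $k\le d$.

For $1\le j\le d$,
$$|\omega(Lj^2)|=\frac1{Lj^2-1}\prod_{1\le i\le d,\ i\ne j}\frac{i^2}{|j^2-i^2|}=\frac1{Lj^2-1}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac2{(L-1)j^2}.$$
Summing gives $\sum_{t\ge2}|\omega(t)|\le4/(L-1)\le\theta$. Thus $|\omega(1)+1|\le\theta$, which yields the last two claims.

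Finally, let $k>d$. The term $t=0$ of $\Delta_k$ vanishes, and $\binom tk/\binom mk\le(t/m)^k\le2^{-k}$ on $J$. Hence $|\Delta_k|\le2\cdot2^{-k}\le2^{-d}$. ∎

We apply the lemma with $\theta=\rho/\kappa$ and $m=\lfloor\lambda/144\rfloor$. Since $\lambda\ge3456$, we have $m\ge\lambda/150$ and $(2m+3)\kappa\le1$.

**Step 1: Good lists.** We define two endings $u_c,\bar u_c$ and an involution $\iota$ on rankings.

- If $s\ge1$, fix items $a,b$ and a sequence $w$ of $s-1$ further items. For each remaining item $c$, let $u_c=(a,b,c,w)$ and $\bar u_c=(b,a,c,w)$. The map $\iota$ exchanges the items $a$ and $b$.
- If $s=0$, fix an item $b$. For $c\ne b$, let $u_c=(c,b)$ and $\bar u_c=(b,c)$. The map $\iota$ exchanges the last two positions.

In both cases there are $n-s-1$ choices of $c$, and the endings have length $s+2$. Call $c$ *useful* if some candidate $\tau_c$ ends in $u_c$ and some candidate $\bar\tau_c$ ends in $\bar u_c$. A list is *good* if it has at least $m$ useful items and, when $s\ge1$, a candidate $\tau_0$ ending in $(a,b,w)$.

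In the General Model, good lists exist because $m\le n_0-1$ and $2m+1\le K$. We claim that in the Random Model, the list is good with probability at least $5/6$.

A random ranking has a given ending of length $s+2$ with probability at least $n^{-(s+2)}$. Among $\lfloor K/2\rfloor\ge K/3$ candidates, that ending occurs with probability at least
$$1-\exp\big(-K/(3n^{s+2})\big)\ \ge\ \tfrac16\min\{K/n^{s+2},1\}.$$
Using disjoint halves of the list for $u_c$ and $\bar u_c$, each $c$ is useful with probability at least $\lambda/(36n)$. Since $n-s-1\ge n/2$, the number $Y$ of useful items has $\mathbb EY\ge\lambda/72$.

The numbers of candidates with each possible ending form a multinomial vector. Non-decreasing functions of disjoint sets of coordinates of a multinomial vector have non-positive covariance (Joag-Dev and Proschan 1983). Hence $\operatorname{Var}Y\le\mathbb EY$, and Chebyshev's inequality gives
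$$\mathbb P[Y<m]\le\mathbb P[Y<\mathbb EY/2]\le288/\lambda\le1/12.$$
For $s\ge1$, the candidate $\tau_0$ is missing with probability at most $\exp(-K/n^{s+1})\le\exp(-\sqrt{\lambda n})\le1/12$. This proves the claim.

For each good list, fix a set $D$ of $m$ useful items and the corresponding candidates. We will construct choice models $p,p'$ with three properties.

1. The model $p$ is admissible for the list, and $p'$ is admissible for the image of the list under $\iota$.
2. For every assortment, their choice distributions have total variation distance at most $\kappa2^{-d}$.
3. No output is $\epsilon$-accurate to depth $n_0$ for both. For $s\ge1$, their frequent nodes on level $n_0$ differ.

**Step 2: The models for $s\ge1$.** Let $R$ consist of $a$, $b$, and the items of $w$. For $B\subseteq D$, say that a ranking has *shape $B$* if it ends with $a$, then $b$, then the items of $B$ in some order, then $w$. If $\tau$ has shape $B$, then $\tau$ and $\iota\tau$ choose differently from $S$ exactly when $\{a,b\}\subseteq S\subseteq R\cup B$. In that case, $\tau$ chooses $a$ and $\iota\tau$ chooses $b$.

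Let $\psi(B)=\kappa\,\omega(|B|)/\binom m{|B|}$. Define $p$ as follows.

- The type $\tau_0$ has probability $\psi(\emptyset)=\kappa$.
- For $c\in D$, the type $\tau_c$ has probability $\gamma$, and $\bar\tau_c$ has probability $\gamma+|\psi(\{c\})|$.
- For each $B\subseteq D$ with $|B|\ge2$, fix a ranking $\tau_B$ of shape $B$. Put probability $|\psi(B)|$ on $\tau_B$ if $\psi(B)>0$, and on $\iota\tau_B$ otherwise.

Here $\gamma$ is chosen to make the total equal to one. By Lemma 2, $\gamma\ge(1-3\kappa)/(2m)\ge\kappa$. The types in the first two groups are the frequent types. The third group has total probability at most $\theta\kappa=\rho$. Let $p'$ be the image of $p$ under $\iota$. Property 1 follows.

The two choice distributions agree unless $\{a,b\}\subseteq S\subseteq R\cup D$, and then they differ only on $a$ and $b$. Let $T=S\setminus R$ and $k=|T|$. The contributions of $\gamma$ cancel within each pair, and $\psi(\{c\})<0$. Therefore
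$$q_a(S)-q'_a(S)=\sum_{B:\,T\subseteq B\subseteq D}\psi(B)=\kappa\sum_{t\ge k}\omega(t)\frac{\binom{m-k}{t-k}}{\binom mt}=\kappa\Delta_k .$$
This gives Property 2.

The last $s$ items of $\tau_0$ are $b$ and those of $w$. No frequent type of $p'$ has this suffix. Its complement is thus a frequent node on level $n-s$ for $p$ but not for $p'$, which gives Property 3.

**Step 3: The models for $s=0$.** For $0\le t\le m$, let $\mu_t$ be the following distribution. The items outside $D\cup\{b\}$ come first, in a fixed order. The items of $D$ follow in uniformly random order, with $b$ inserted among them so that exactly $t$ of them come after $b$.

The signed measure $\zeta=\sum_{t\ge2}\omega(t)(\mu_t-\mu_1)$ has total mass zero. Its positive and negative parts $\zeta^+,\zeta^-$ therefore have the same mass, which is at most $\theta$. Writing $[\tau]$ for a point mass, define
$$p=\sum_{c\in D}\Big(\big(\gamma+\tfrac\kappa m\big)[\tau_c]+\gamma[\bar\tau_c]\Big)+\kappa\zeta^+,\qquad p'=\sum_{c\in D}\Big(\big(\gamma+\tfrac\kappa m\big)[\iota\tau_c]+\gamma[\iota\bar\tau_c]\Big)+\kappa\zeta^- .$$
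The same $\gamma\ge(1-3\kappa)/(2m)\ge\kappa$ normalizes both. Taking the displayed point masses as the frequent types gives Property 1.

Suppose that $\tau$ ends in $(c,b)$. Then $\tau$ and $\iota\tau$ choose differently only from $\{b,c\}$, so the difference of their choice probabilities depends only on $c$. The contributions of $\gamma$ therefore cancel. Moreover, $\mu_1$ is the image of $\mu_0$ under $\iota$, and the penultimate item under $\mu_0$ is uniform in $D$. Extending choice probabilities linearly to signed measures, we see that $p-p'$ has the same choice probabilities as
$$\kappa(\mu_0-\mu_1+\zeta)=\kappa\sum_t\omega(t)\mu_t .$$

The choice distribution of $\mu_t$ on $S$ does not depend on $t$, unless $S=T\cup\{b\}$ with $\emptyset\ne T\subseteq D$. In that case, $b$ is chosen with probability $\binom t{|T|}/\binom m{|T|}$, and the items of $T$ are equally likely. Since $\sum_t\omega(t)=0$, the total variation distance is either $0$ or $\kappa|\Delta_{|T|}|$. This gives Property 2.

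No ranking in the support of $\zeta$ has $b$ last. The node $\mathcal N\setminus\{b\}$ is frequent in both models, and has probability $m\gamma+\kappa$ under $p$ and $m\gamma$ under $p'$. Since $\epsilon+\rho<\kappa/2$, Property 3 follows.

**Step 4: Coupling.** By Property 2, the runs of an algorithm on $p$ and $p'$ can be coupled so that their first $N$ queries and answers agree with probability at least $1-N\kappa2^{-d}$. By Property 3, the two success probabilities sum to at most $1+N\kappa2^{-d}$.

In the Random Model, consider two adversaries. Given a list $\mathcal L$, the first plays the model $p$ constructed from $\mathcal L$. The second plays the model $p'$ constructed from $\iota\mathcal L$, which is admissible for $\mathcal L$ by Property 1. Each plays an arbitrary admissible model if the list it needs is not good. Because $\iota\mathcal L$ and $\mathcal L$ have the same distribution, averaging over lists gives
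$$\tfrac43\le1+\tfrac16+N\kappa2^{-d}.$$
In the General Model, the same inequality follows from a single good list. Hence $N\ge2^d/(6\kappa)$. Since $d\ge\sqrt{\theta\lambda/1500}-1$, the theorem follows. ∎

## Appendix B. Proof of Lemma 1

**A filter for one sequence.** Consider a sequence of $k\ge1$ items of $A$, with repetitions allowed. Say that it *isolates* $X$ if exactly one of its $k$ entries lies in $X$. Let $y(X)$ be the fraction of its entries that lie in $X$.

Set $d=\lceil\sqrt k\rceil$ and $\xi=1-\cos(\pi/(2d))$. Then $\xi k\le\pi^2/8<2$. With $\mathsf T_d$ the Chebyshev polynomial of degree $d$, define
$$f(y)=\mathsf T_d(1-\xi ky)^2 .$$
This polynomial maps $[0,1]$ into $[0,1]$, and satisfies $f(0)=1$ and $f(1/k)=0$. Thus $X\mapsto f(y(X))$ equals $1$ at $\emptyset$ and vanishes on every set that the sequence isolates.

The absolute values of the coefficients of $1-\xi ky$ sum to at most $3$. By the recurrence $\mathsf T_{i+1}(x)=2x\mathsf T_i(x)-\mathsf T_{i-1}(x)$, the corresponding sum for $\mathsf T_d(1-\xi ky)$ is at most $7^d$. Hence $f(y)=\sum_ja_jy^j$ with $W:=\sum_j|a_j|\le49^d$.

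To sample, pick $j$ with probability $|a_j|/W$. Let $T$ be the set of items in $j$ independent uniformly random entries of the sequence, and let $\sigma=W\operatorname{sign}(a_j)$. Given $j$, we have $\mathbb P[T\subseteq X]=y(X)^j$. Thus $f(y(X))$ is a filter of weight $2^{O(\sqrt k)}$.

**One round.** Let $\mathcal X'$ be a non-empty subfamily of $\mathcal X$. Choose one item from each of its members, and let $U$ be the set of chosen items. Then $u:=|U|\le\min(|\mathcal X'|,n_0)$. For $i=0,\dots,\lfloor\log_2u\rfloor$, draw a sequence of $k_i=\lceil u/2^{i+2}\rceil$ independent uniformly random items of $U$.

Let $X\in\mathcal X'$ and $x=|X\cap U|\ge1$. Assign $X$ to the index $i$ with $2^i\le x<2^{i+1}$. Then $k_ix/u\ge1/4$ and $(k_i-1)x/u\le1/2$. Sequence $i$ therefore isolates $X$ with probability
$$k_i\,\frac xu\Big(1-\frac xu\Big)^{k_i-1}\ge\frac18 .$$
Consequently, some choice of sequences isolates at least an eighth of $\mathcal X'$.

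Such a choice can be found deterministically by conditional expectations. Indeed, given some of the entries, the probability that a set is isolated by its assigned sequence is an explicit binomial probability. The product of the filters of the chosen sequences has weight $2^{O(\sqrt u)}$, because $\sum_i\sqrt{k_i}=O(\sqrt u)$.

**All rounds.** Start with $\mathcal X'=\mathcal X$. After each round, delete the isolated sets, and continue until none remain. Let $P$ be the product of all the filters obtained. It takes values in $[0,1]$, equals $1$ at $\emptyset$, and vanishes on $\mathcal X$.

After $j$ rounds, at most $(7/8)^jM$ sets remain. The logarithm of the weight of $P$ is therefore
$$O\Big(\sum_{j\ge0}\sqrt{\min\{(7/8)^jM,\ n_0\}}\Big)=O(g(M)).$$
For the last step, there are $O(\log(2+M/n_0))$ indices with $(7/8)^jM>n_0$, and none if $M\le n_0$. The other terms form a geometric series. ∎

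## Appendix C. Proof of Theorem 2

The proof uses two lemmas. The first bounds the bias of the estimator. The second, proved in Appendix D, bounds the number of ambiguous edges.

Fix $A\in V^F$ with $|A|=j<n_0$, and suppose that Estimate is called with the correct graph $G^F_j$. For $Z\subseteq\mathcal N\setminus A$, define the following functions of a ranking $\pi$:
$$\chi(\pi)=\mathbf 1[z_A(\pi)\in Z]\cdot\mathbf 1[X_A(\pi)=\emptyset],\qquad u(\pi)=\mathbf 1[z_A(\pi)\in Z]\cdot F_A(X_A(\pi)),$$
$$v(\pi)=\sum_{(A',z)\text{ traceable},\ z\in Z}F_A(A\setminus A')\cdot\mathbf 1[H(A',z)\text{ is a prefix of }\pi].$$
Then $\sum_{z\in Z}e_{A\oplus z}=\sum_\pi p(\pi)\chi(\pi)$. Applying (2) at the node $H$, with the filter $\mathbf 1[X=\emptyset]$, shows that $\mathbb E\,\widetilde p(H)=p(H)$. Applying (2) at $A$ then gives
$$\mathbb E\sum_{z\in Z}\widehat e_{A\oplus z}=\sum_\pi p(\pi)\big(u(\pi)-v(\pi)\big). \tag{4}$$

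**Lemma 3.** *Distinct traceable edges at $A$ have distinct anchors. On frequent types, $u-v=\chi$. On all types, $|u-v|\le1$ and $|u-v-\chi|\le1$.*

*Proof.* A type $\pi$ uses an interfering edge $(A',z)$ exactly when $z=z_A(\pi)$ and $A\setminus A'=X_A(\pi)$. Thus a type with prefix $A$ uses no interfering edge, and every other frequent type uses exactly one.

Let $(A',z)$ be traceable with anchor $H$. The nodes of the path in Definition 2 lie on levels less than $j$, so their degrees in $G^F_j$ and in $G^F$ agree. Since the out-degrees are one, every frequent type with prefix $H$ follows the path and then uses $(A',z)$. Since the in-degrees are one, every frequent type using $(A',z)$ has prefix $H$.

Hence the frequent types with prefix $H$ are exactly those using $(A',z)$. For distinct interfering edges, these sets of types are non-empty and disjoint. The anchors are therefore distinct.

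Now let $\pi$ be frequent. There are three cases.

- If $\pi$ has prefix $A$, then $v=0$. Also $u=\chi$, because $F_A(\emptyset)=1$.
- If $\pi$ uses a blocked or ambiguous edge $(A',z)$, then $v=\chi=0$. Also $u=0$, because one of the two factors of $F_A(A\setminus A')$ vanishes.
- If $\pi$ uses a traceable edge $(A',z)$, then $\chi=0$ and $u=v=\mathbf 1[z\in Z]\,F_A(A\setminus A')$.

Finally, let $\pi$ be arbitrary. Since $F_A$ takes values in $[0,1]$ and $F_A(\emptyset)=1$, both $u$ and $u-\chi$ lie in $[0,1]$. Since $\pi$ has only one prefix of size $h$ and the anchors are distinct, $v$ lies in $[0,1]$ too. The two bounds follow. ∎

**Lemma 4.** *Fix $s\ge0$. In the Random Model, let $h=h_2$, and classify the edges at each node $A\in V^F\setminus\{\mathcal N\}$ using $G^F_{|A|}$. With probability at least $1-\delta$, both of the following hold.*

1. *Every ambiguous edge $(A',z)$, at any node, has $|A'|>n-h_2$.*
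2. *Every node with $|A|<n-s$ has $O_s\big(K^2/n^{2s+3}+h_2\log(n/\delta)\big)$ ambiguous edges.*

**Correctness.** Fix the choice model. Consider an *ideal run*, in which the nodes processed on each level $j$ are those of $G^F_j$, and Estimate is always given $G^F_j$. In this run, all filters, anchors, and sample sizes are deterministic. The samples are independent, and (4) holds.

We use the inequality of Hoeffding (1963). A sum of independent variables, lying in intervals of lengths $b_i$, deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum_ib_i^2)$.

Fix a node $A$, and let $Z$ be a singleton or all of $\mathcal N\setminus A$. Sum (3) over $z\in Z$. The first term is an average of $m_A$ independent variables in $[-W_A,W_A]$. It deviates from its mean by more than $\eta/2$ with probability at most
$$2\exp\big(-m_A\eta^2/(8W_A^2)\big)\le2e^{-\ell}.$$
By Lemma 3, the second term combines the estimates of at most $K$ distinct anchors, with coefficients in $[0,1]$. It is thus a sum of at most $Km_0$ independent variables in $[-2^h/m_0,\,2^h/m_0]$. It deviates from its mean by more than $\eta/2$ with probability at most
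$$2\exp\big(-m_0\eta^2/(8K4^h)\big)\le2e^{-\ell}.$$
There are at most $Kn(n+1)$ pairs $(A,Z)$. With probability at least $1-\delta$, all the sums $\sum_{z\in Z}\widehat e_{A\oplus z}$ are therefore within $\eta$ of their means. Assume that this happens.

By (4) and Lemma 3, each mean is within $\rho$ of $\sum_{z\in Z}e_{A\oplus z}$. Singletons $Z$ give the edge bounds in Definition 1, and $Z=\mathcal N\setminus A$ gives the node bound.

Lemma 3 also shows that $\mathbb E\,\widehat e_{A\oplus z}$ is within $\rho$ of the total probability of the *frequent* types using $(A,z)$. That probability is at least $\kappa$ if $(A,z)\in E^F$, and zero otherwise. Since $\rho+\eta<\kappa/2$, the test in Algorithm 1 accepts exactly the edges of $E^F$.

Couple the actual and ideal runs by using the same randomness. On the event above, induction on $j$ shows that $\widehat G_j=G^F_j$ and that the two runs coincide. This proves correctness.

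**Number of queries.** Suppose that every processed node has at most $M$ ambiguous edges. Then $W_A\le2^h2^{O(g(M))}$. At most $Kn$ nodes are processed, and there are at most $K$ anchors in total. The ideal run therefore makes
$$O\Big(\big(Kn\,2^{O(g(M))}+K^2\big)\,4^h\ell/\eta^2\Big) \tag{5}$$
queries. The term $K^2$ is absent if there are no traceable edges. We now treat the four cases.

(a) Distinct interfering edges at a node are used by distinct frequent types, so $M\le K$.

(b) We show that, with probability at least $1-\delta$, every interfering edge is blocked. This is automatic at nodes with $|A|\le h_1$, where $C_A=A$.

Otherwise, let $A$ be the prefix of size $j$ of some candidate, with $h_1<j<n_0$. An unblocked edge at $A$ requires another candidate to rank all of $C_A$ above all of $\mathcal N\setminus A$. For a given other candidate, this has probability
$$\binom{n-j+h_1}{h_1}^{-1}\le\frac1\Lambda .$$
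A union bound over at most $K^2n$ choices of the two candidates and $j$ proves the claim. On this event, $M=0$ and there are no traceable edges.

(c) If $h_2=n$, all interfering edges are blocked. Otherwise, $h_2<1+\log_2\Lambda$. On the event of Lemma 4, an ambiguous edge would have $|A'|>n-h_2>n_0-1$, which is impossible. Hence $M=0$.

(d) Substitute the second part of Lemma 4 into (5), and use $g(M)=O(\sqrt M)$.

In each case, a union bound with the correctness event gives probability at least $1-2\delta$. Classifying edges, constructing a filter, and drawing a sample each take time polynomial in $n$ and $K$, which gives the bound on the running time. ∎

## Appendix D. Proof of Lemma 4

If $h_2=n$, then $C_A=A$ at every node, and no edge is ambiguous. Assume from now on that $h_2\le n/2$.

**Part 1.** Two given candidates share their prefix of size $i$ with probability $1/\binom ni$. For $h_2\le i\le n-h_2$, this is at most $1/\Lambda$. Hence, except with probability $\binom K2n/\Lambda\le\delta/2$, no two candidates share a prefix of size in this range. Assume this event.

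Let $(A',z)$ be ambiguous at $A$, and let $\pi$ be a frequent type using it. The prefixes of $\pi$ of sizes $h_2,\dots,|A'|$ form a path. Because the edge is not traceable, some node of this path has in-degree or out-degree at least two. That node is also a prefix of another frequent type, so its size exceeds $n-h_2$. In particular, $|A'|>n-h_2$.

**Part 2.** Let $r=s+1$. For a set $R$ of $r$ items and for $r<t<h_2$, let $N_{R,t}$ count the candidates whose suffix of size $t$ contains $R$ and is also a suffix of another candidate.

Let $|A|<n-s$, and choose $R\subseteq\mathcal N\setminus A$ with $|R|=r$. For an ambiguous edge $(A',z)$, consider the shared node found in Part 1. Its complement contains $\mathcal N\setminus A'$, which strictly contains $R$, and it has fewer than $h_2$ items. Distinct interfering edges are used by distinct types. The number of ambiguous edges at $A$ is therefore at most
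$$\sum_{t=r+1}^{h_2-1}N_{R,t}. \tag{6}$$

We bound each term using the following fact. A binomial variable $B$ satisfies $\mathbb Ee^B\le e^{(e-1)\mathbb EB}$, and hence $\mathbb P[B>2\mathbb EB+x]\le e^{-x}$. Take $x=\ln(4n^{r+1}/\delta)$.

Fix $R$ and $t$. There are $J=\binom{n-r}{t-r}$ sets of size $t$ containing $R$. The number $B$ of candidates having one of them as a suffix is binomial, with mean $\mu=KJ/\binom nt$. Given $B$, the suffixes of these candidates are independent and uniform over the $J$ sets.

Reveal these suffixes one at a time, and let $Y$ count those that repeat an earlier one. Then $N_{R,t}\le2Y$ and $Y\le B$. Each suffix is a repeat with conditional probability at most $B/J$. Given $B$, the variable $Y$ is thus stochastically dominated by a binomial variable of mean at most $B^2/J$. Except with probability $2e^{-x}$, we have
$$B\le2\mu+x\qquad\text{and}\qquad Y\le2B^2/J+x .$$
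If $\mu\le x$, then $Y\le B\le3x$. Otherwise, $B\le3\mu$ and $Y\le18\mu^2/J+x$. Using $J=\binom nt\binom tr/\binom nr$, we obtain in both cases
$$N_{R,t}\le\frac{36\mu^2}J+6x=\frac{36K^2\binom tr}{\binom nr\binom nt}+6x. \tag{7}$$
There are at most $n^{r+1}$ pairs $(R,t)$, so (7) holds for all of them except with probability $\delta/2$.

It remains to sum over $t$. For $r<t\le2r+2$, we have $\binom tr/\binom nt=O_r(n^{-r-1})$. For $2r+2<t\le n/2$, we have $\binom tr/\binom nt\le n^r/\binom n{2r+2}=O_r(n^{-r-2})$, and there are at most $n$ such terms. Hence (6) is
$$O_r\big(K^2/n^{2r+1}+h_2\log(n/\delta)\big).$$
Since $2r+1=2s+3$, the lemma follows. ∎

## Appendix E. Proof of Proposition 1

Let $W=K2^{h_2}$. Run AnchorDAG with $n_0=n$ and $h=h_2$, with three changes. First, use $\eta=\min(\epsilon,\kappa)/4$. Second, multiply $m_0$ by $W^2$. Third, replace $P_A$ by
$$P_A(X)=\sum_{T\in\mathcal D}(-1)^{|T|}\,\mathbf 1[T\subseteq X],$$
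where $\mathcal D$ consists of $\emptyset$ and all subsets of the sets $A\setminus A'$, for the ambiguous edges $(A',z)$.

The family $\mathcal D$ is closed under taking subsets. Hence $P_A(\emptyset)=1$, and $P_A$ vanishes on every non-empty member of $\mathcal D$. On the event of Lemma 4, each of the at most $K$ sets $A\setminus A'$ has fewer than $h_2$ items, so $|\mathcal D|\le W$. Drawing $T$ uniformly from $\mathcal D$ shows that $P_A$ is a filter of weight at most $W$. In particular, $|F_A|\le W$ everywhere.

In Lemma 3, the distinctness of anchors and the identity $u-v=\chi$ on frequent types did not use the range of $P_A$. They remain valid. On arbitrary types, each of $|u|$, $|u-\chi|$, and $|v|$ is now at most $W$. The two bias bounds of $\rho$ in Appendix C thus become $2W\rho\le\min(\epsilon,\kappa)/8$.

The larger value of $m_0$ compensates for anchor coefficients of absolute value at most $W$. The sampling errors are therefore still at most $\eta$, with probability at least $1-\delta$. The total error is at most $3\min(\epsilon,\kappa)/8$, which is less than both $\epsilon$ and $\kappa/2$. Correctness follows as in Appendix C.

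The number of queries is $O\big((Kn+K^2)\,W^24^{h_2}\ell/\eta^2\big)$, which is the claimed bound. ∎
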